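\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\Sy{\mathbb S}\def\BB{\mathbb B}
\def\Q{\mathcal Q}\def\K{\mathcal K}\def\D{\mathcal D}\def\C{\mathcal C}
\def\la{\langle}\def\ra{\rangle}\def\ve{\varepsilon}
\def\hU{\widehat U}\def\HB{\overline\nabla^2}\def\one{\mathbf 1}
\DeclareMathOperator{\qua}{quad}\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rge}{rge}

\title{\bf Which Sets of Generalized Quadratic Forms Are Quadratic Bundles?}
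\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. We ask which sets of generalized quadratic forms can be the quadratic bundle of a function at a point. For lower semicontinuous functions on $\R^n$, these are exactly the closed sets. Prox-regularity imposes further restrictions, which we determine completely in the plane: a nonempty compact set is a quadratic bundle if and only if it cannot be divided into two nonempty compact parts that are mutually incomparable or strictly separated by a quadratic form. Moreover, one convex function on $\R^2$ exhibits all the quadratic bundles of all convex functions on $\R^2$. In higher dimensions we obtain a necessary condition and a sufficient one, which settle the question for connected sets and for sets of at most three forms. We also construct a finite bundle on $\R^3$ whose rank-one convex hull is disconnected.\\[1ex]
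{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 49J45, 26B25}

\section{Introduction}

The {\em quadratic bundle}, introduced by Rockafellar \cite{roc}, records the limiting second-order behavior of a nonsmooth function by a set of generalized quadratic forms. Khanh, Mordukhovich, Phat, and Viet \cite{kmpv} study it for nonconvex functions and prove that it is nonempty under {\em prox-regularity}. Conditions on its members characterize variational convexity and tilt stability \cite{kmpv2} as well as stability of KKT systems \cite{go26}.

The examples of \cite{kmpv} show how varied this set can be on the real line: they include an empty bundle, bundles with two elements, and an interval. This suggests a question that, to our knowledge, has not been raised. {\em Which sets are quadratic bundles?} In particular, does prox-regularity force relations among the members of a bundle?

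The closest realization results concern first derivatives. Every nonempty compact convex set of matrices is a Clarke Jacobian \cite{bf}, and every nonempty compact connected one is a Bouligand Jacobian \cite{bfk}. One differentiable function has all compact connected sets with nonempty interior among its limiting subdifferentials \cite{ddt}. These results do not prescribe Hessians and do not address disconnected sets, whereas even the indicator function of a half-line has a disconnected quadratic bundle. Obstructions for disconnected sets are studied in the vectorial calculus of variations under the name of {\em incompatibility} \cite{bj}. In particular, Sz\'ekelyhidi \cite{sz05,sz06} separates hulls of $2\times2$ matrices by suitable closed curves, and Kirchheim and Sz\'ekelyhidi \cite{ks} prove that the essential gradient range of a planar Lipschitz map has a connected rank-one convex hull.

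Our main result, Theorem~\ref{main}, answers the question for prox-regular functions on $\R^2$ in terms of the {\em pointwise order} of forms. There are exactly two obstructions: the set falls into two mutually incomparable compact parts, or a quadratic form passes strictly between two parts. We deduce necessity from \cite{ks}. Most of the work concerns sufficiency, which has two ingredients. The first is an order-theoretic argument that produces enough four-point configurations of Tartar's type \cite{tartar} to link the whole set. The second is a construction valid in every dimension. It belongs to the method of convex integration \cite{kirchheim,ms}, whose usual conclusions control derivatives {\em almost everywhere}. That is not enough here, since a quadratic bundle also takes null sets into account. We control the Hessian at {\em every} point where it exists. For prox-regular functions on $\R^n$ with $n\ge3$, our answer is partial.

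Section~\ref{sec:prel} collects the background and the reduction to Hessian bundles. Section~\ref{sec:lsc} answers the question for lower semicontinuous functions. Sections~\ref{sec:nec} and~\ref{sec:real} provide, respectively, the necessary and the sufficient condition in all dimensions. Section~\ref{sec:plane} shows that they agree in the plane and gives the three-dimensional example. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries from Variational Analysis and Rank-One Convexity}\label{sec:prel}

Our terminology follows \cite{kmpv,rw}. The open ball is $\BB(x,\rho)$, and $d_\Omega(x):=\dist(x,\R^n\setminus\Omega)$. The space $\Sy^n$ of symmetric matrices carries the spectral norm. We write $A\preceq B$ (resp.\ $A\prec B$) if $B-A$ is positive semidefinite (resp.\ definite), and $q_A(w):=\la w,Aw\ra$.

A {\em generalized quadratic form} is a function $\frac12q_A+\delta_L$, where $A\in\Sy^n$ and $\delta_L$ is the indicator function of a subspace $L$. Epi-convergence makes the set $\Q$ of these forms a separable metrizable space. For $p,q\in\Q$, we write $p\preceq q$ if $p\le q$ pointwise, and $p\prec q$ if $p(w)<q(w)$ for all $w\ne0$. The sets
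$$\Q_r:=\big\{q\in\Q\;\big|\;q\ge-\tfrac r2\|\cdot\|^2\big\},\quad r\ge0,$$
are compact \cite[Proposition~6.2]{kmpv}. Every compact subset of $\Q$ lies in some $\Q_r$, since otherwise one of its limit points would take the value $-\infty$.

Let $f\colon\R^n\to\R\cup\{\infty\}$ be proper and lower semicontinuous (l.s.c.), with limiting subdifferential $\partial f$. The {\em second-order subderivative} $d^2f(x|v)$ is the lower epi-limit as $t\downarrow0$ of
$$\Delta_t^2f(x|v)(w):=2t^{-2}\big[f(x+tw)-f(x)-t\la v,w\ra\big].$$
The function is {\em generalized twice differentiable} at $x$ for $v\in\partial f(x)$ if this is a full epi-limit and belongs to $\Q$. The {\em quadratic bundle} $\qua f(\bar x|\bar v)$ consists of the limits in $\Q$ of $\frac12d^2f(x_k|v_k)$ along such pairs with $(x_k,v_k,f(x_k))\to(\bar x,\bar v,f(\bar x))$. We call $f$ {\em prox-regular} at $\bar x$ for $\bar v\in\partial f(\bar x)$ if, for some $r,\ve>0$,
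$$f(x')\ge f(x)+\la v,x'-x\ra-\tfrac r2\|x'-x\|^2$$
whenever $x,x'\in\BB(\bar x,\ve)$, $v\in\partial f(x)\cap\BB(\bar v,\ve)$, and $f(x)<f(\bar x)+\ve$. By \cite[Theorem~6.6]{kmpv},
\begin{equation}\label{shift}
\qua\big(f-\tfrac r2\|\cdot\|^2\big)(x|v-rx)=\qua f(x|v)-\tfrac r2\|\cdot\|^2.
\end{equation}

A function $u$ of class $\C^{1,1}$ is twice differentiable at a point if $\nabla u$ is differentiable there. The limits of $\nabla^2u(z_k)$ along such points $z_k\to z$ form a nonempty compact set $\HB u(z)\subset\Sy^n$. Sets arising in this way are called {\em Hessian bundles}. They are related to quadratic bundles through the Moreau envelope $e_\lambda f(z):=\inf_w\{f(w)+\frac1{2\lambda}\|w-z\|^2\}$.

\begin{Lemma}\label{forms}
Let $\lambda>0$ and $\lambda r<1$. The formula $e_\lambda q=\frac12q_{H_\lambda(q)}$ defines a homeomorphism $H_\lambda$ of $\Q_r$ onto $\{H\in\Sy^n\mid-\frac r{1-\lambda r}I\preceq H\preceq\frac1\lambda I\}$. Both $H_\lambda$ and its inverse preserve $\preceq$ and $\prec$.
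\end{Lemma}
\begin{proof}
In a suitable orthonormal basis, $q(w)=\frac12\sum a_iw_i^2$ with $a_i\in[-r,\infty]$, and $H=H_\lambda(q)$ is diagonal with entries $a_i/(1+\lambda a_i)$, read as $1/\lambda$ for $a_i=\infty$. This gives the range of $H_\lambda$ and the formulas
\begin{equation}\label{inv}
q(w)=\sup_z\big\{\tfrac12q_H(z)-\tfrac1{2\lambda}\|z-w\|^2\big\},\qquad\gph\partial q=\{(z-\lambda Hz,Hz)\mid z\in\R^n\}.
\end{equation}
Thus $H_\lambda$ is a bijection preserving $\preceq$ in both directions. It is continuous by the convergence of infima \cite[Theorem~7.33]{rw}, and hence a homeomorphism by compactness.

Let $p\prec q$ and $z\ne0$, and let $w$ attain the infimum in $e_\lambda q(z)$. If $w\ne0$, then clearly $e_\lambda p(z)<e_\lambda q(z)$. If $w=0$, the same holds because $p$ is finite and so $H_\lambda(p)\prec\frac1\lambda I$. Conversely, if $H_\lambda(p)\prec H_\lambda(q)$ and $w\ne0$, then the supremum in \eqref{inv} for $p(w)$ is attained at $z=(I-\lambda H_\lambda(p))^{-1}w\ne0$, whence $p(w)<q(w)$.
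\end{proof}

The next correspondence is essentially known; cf.\ \cite{go22,kmpv2,roc}.

\begin{Proposition}\label{transfer}
If $f$ is prox-regular at $\bar x$ for $\bar v$, then there are $r,\lambda>0$ with $\lambda r<1$ such that $\qua f(\bar x|\bar v)\subset\Q_r$ and $H_\lambda(\qua f(\bar x|\bar v))$ is a Hessian bundle. If $f$ is convex, then $H_1(\qua f(\bar x|\bar v))=\HB e_1f(\bar x+\bar v)$.
\end{Proposition}
\begin{proof}
After adding the indicator function of a small closed ball, we may assume that the inequality of prox-regularity holds for all $x'\in\R^n$. For small $\lambda$, the following facts are given by \cite[Corollaries~3.6 and~5.9, Lemmas~5.1 and~5.3]{kmpv}. The envelope $u=e_\lambda f$ is of class $\C^{1,1}$ around $\bar z=\bar x+\lambda\bar v$. Every sequence $z_k\to\bar z$ is eventually of the form $x_k+\lambda v_k$ with $v_k\in\partial f(x_k)$ and $(x_k,v_k,f(x_k))\to(\bar x,\bar v,f(\bar x))$. Along any such sequence of pairs, eventually $d^2f(x_k|v_k)\ge-r\|\cdot\|^2$, and $f$ is generalized twice differentiable at $x_k$ for $v_k$ exactly when $u$ is twice differentiable at $x_k+\lambda v_k$. In that case the Hessian is $H_\lambda(\frac12d^2f(x_k|v_k))$. Now apply Lemma~\ref{forms}. For convex $f$, no localization is needed and every $\lambda>0$ is allowed.
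\end{proof}

A function on a space of matrices is {\em rank-one convex} if it is convex on every line whose direction has rank one. The {\em rank-one convex hull} $L^{\rm rc}$ of a compact set $L\subset\R^{n\times n}$ consists of all $X$ with $\Phi(X)\le\max_L\Phi$ for every rank-one convex $\Phi\colon\R^{n\times n}\to\R$. We need the following case of the main theorem of \cite{ks}.

\begin{Theorem}[Kirchheim--Sz\'ekelyhidi]\label{KS}
Let $W\subset\R^2$ be bounded, open, and convex, and let $F\colon W\to\R^2$ be Lipschitz. If $L$ is the smallest closed set containing $\nabla F(x)$ for almost all $x\in W$, then $L^{\rm rc}$ is connected.
\end{Theorem}

To estimate hulls, we use the extension device of \v Sver\'ak \cite{sv1}.

\begin{Lemma}\label{subspace}
Let $L$ be a compact subset of a subspace $V\subset\R^{n\times n}$, and let $\phi\colon V\to\R$ be continuous and rank-one convex. Then $L^{\rm rc}\subset V$ and $\phi\le\max_L\phi$ on $L^{\rm rc}$.
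\end{Lemma}
\begin{proof}
Clearly $L^{\rm rc}\subset\operatorname{co}L\subset V$. By mollification we may assume that $\phi$ is smooth. Let $|\cdot|$ be the Frobenius norm, $P$ the orthogonal projector onto $V$, and $R>\max_L|\cdot|$. Given $\ve>0$, the function $\Phi(X):=\phi(PX)+\ve|X|^2+k|X-PX|^2$ is rank-one convex on $\{|X|\le2R\}$ for large $k$. Indeed, unit rank-one directions violating this would accumulate at a rank-one direction in $V$ along which $\phi$ has second derivative at most $-2\ve$ at some point. For large $c$, the function equal to $\max\{\Phi,c(|\cdot|^2-R^2)\}$ on that ball and to $c(|\cdot|^2-R^2)$ outside it is rank-one convex and agrees with $\Phi$ on $\operatorname{co}L$. Test with it and let $\ve\downarrow0$.
\end{proof}

\section{Quadratic Bundles of Lower Semicontinuous Functions}\label{sec:lsc}

We first show that, without prox-regularity, there are no relations among the members of a bundle.

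\begin{Theorem}\label{lsc}
A set $\K\subset\Q$ equals $\qua f(0|0)$ for some l.s.c.\ function $f$ with $0\in\partial f(0)$ if and only if it is closed in $\Q$.
\end{Theorem}
\begin{proof}
Bundles are closed by a diagonal argument. For the converse we start from $g(x):=-\|x\|^{3/2}$, the function used in \cite[Example~6.12]{kmpv} for $n=1$. It satisfies $\nabla^2g(x)\preceq-\frac34\|x\|^{-1/2}I$ for $x\ne0$. If $\K=\emptyset$, take $f=g$ and use cases (a) and (b) below. Otherwise, let $q_k=\frac12q_{A_k}+\delta_{L_k}$ run through a countable dense subset of $\K$, taking each value infinitely often. Choose nonzero $x_k\to0$ and disjoint closed balls $\BB_k$ centered at $x_k$, of radii at most $\|x_k\|/2$, on which $\nabla^2g\preceq A_k-I$. Put
$$p_k(x):=g(x_k)+\la\nabla g(x_k),x-x_k\ra+\tfrac12q_{A_k}(x-x_k)-\eta_k.$$
On $\BB_k$, the function $p_k-g$ is strongly convex with minimum $-\eta_k$ at $x_k$. Take $\eta_k\in(0,\|x_k\|^2)$ so small that the compact set $S_k:=\{x\in\BB_k\cap(x_k+L_k)\mid p_k(x)\le g(x)\}$ lies in the interior of $\BB_k$. Define $f:=p_k$ on $S_k$ and $f:=g$ elsewhere. Then $f$ is l.s.c., $g-4\|\cdot\|^2\le f\le g$, and $\nabla f(0)=0$. There are three kinds of points $x$.

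(a) Let $x=0$, or let $x\in S_k$ with $p_k(x)=g(x)$. Take any $w\ne0$ in the first case. Take $w=x-x_k$ in the second, where $\la\nabla(p_k-g)(x),w\ra>0$. Then $[f(x+tw)+f(x-tw)-2f(x)]/t^2\to-\infty$, so $f$ is not generalized twice differentiable at $x$ for any $v$.

(b) Let $x\ne0$ lie in no $S_k$. Then $f=g$ near $x$. The Hessians tend to $-\infty$ as $x\to0$, so these points contribute nothing to the bundle.

(c) Let $x\in S_k$ with $p_k(x)<g(x)$. Near $x$ we have $f=p_k$ on $x+L_k$ and $f\ge f(x)+c$ elsewhere, with $c>0$. If $v-\nabla p_k(x)\perp L_k$, then $\frac12\Delta_t^2f(x|v)$ epi-converges to $q_k$. Otherwise $d^2f(x|v)$ takes the value $-\infty$.

Hence $\qua f(0|0)\subset\K$. The pairs $(x_k,\nabla g(x_k))\in\gph\partial f$ give the opposite inclusion.
\end{proof}

\section{Order Restrictions under Prox-Regularity}\label{sec:nec}

This section describes the two obstructions. The definition applies both to $\Sy^n$ and to $\Q$.

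\begin{Definition}\label{oc}
Nonempty compact sets $K_1,K_2$ form an {\em order separation} if one of the following holds:
\begin{itemize}
\item[{\bf(a)}] Neither $A\preceq B$ nor $B\preceq A$ holds for any $A\in K_1$ and $B\in K_2$.
\item[{\bf(b)}] There is $C$ such that $A\prec C\prec B$ for all $A\in K_1$ and $B\in K_2$.
\end{itemize}
A compact set is {\em order-connected} if it is not the union of two sets forming an order separation.
\end{Definition}

By Lemma~\ref{forms}, a compact set $\K\subset\Q_r$ is order-connected if and only if $H_\lambda(\K)$ is. Here we use that $C$ in (b) lies between two members of the set, and hence in the domain of $H_\lambda$ or of its inverse. For compact $L\subset\Sy^n$, consider the compact set
$$[L]:=\{X\in\Sy^n\mid A\preceq X\preceq B\text{ for some }A,B\in L\}.$$
Observe that $[L_1]\cap[L_2]=\emptyset$ for every order separation $L_1,L_2$.

\begin{Lemma}\label{interval}
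We have $L^{\rm rc}\subset[L]$. If $u$ is of class $\C^{1,1}$ on an open set and $\nabla^2u\in L$ almost everywhere, then $\nabla^2u(x)\in[L]$ wherever the Hessian exists.
\end{Lemma}
\begin{proof}
As in \cite{sv2}, define $\phi$ on $\Sy^n$ by $\phi(Y):=\det Y$ for $Y\succ0$ and $\phi(Y):=0$ otherwise. It is continuous, and on each rank-one line it is zero or the positive part of an affine function. Let $X\in L^{\rm rc}$ and $\delta>0$. Lemma~\ref{subspace} applied to $\phi(\cdot-X+\delta I)$ and $\phi(X+\delta I-\cdot)$ gives $A,B\in L$ with $A-\delta I\preceq X\preceq B+\delta I$. Let $\delta\downarrow0$.

Now let $X=\nabla^2u(x)$. The function $y\mapsto u(y)-\la\nabla u(x),y\ra-\frac12q_{X+\delta I}(y-x)$ has a strict local maximum at $x$. By Jensen's lemma \cite[Lemma~A.3]{cil}, the local maximizers of its small linear perturbations fill a set of positive measure. Its Hessian is negative semidefinite almost everywhere on this set, so $A\preceq X+\delta I$ for some $A\in L$. Argue likewise for $-u$ and let $\delta\downarrow0$.
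\end{proof}

\begin{Lemma}\label{onephase}
Let $L_1,L_2\subset\Sy^2$ form an order separation, and let $u$ be of class $\C^{1,1}$ on a bounded open convex subset of $\R^2$. If $\nabla^2u\in L_1\cup L_2$ almost everywhere, then one of the two sets contains $\nabla^2u$ almost everywhere.
\end{Lemma}
\begin{proof}
Put $L:=L_1\cup L_2$. By Theorem~\ref{KS}, it suffices to show that no connected subset of $L^{\rm rc}$ meets both $L_1$ and $L_2$. In case (a), this follows from $L^{\rm rc}\subset[L]=[L_1]\cup[L_2]$. In case (b), the function $\det(\cdot-C)$ is affine on rank-one lines and positive on $L$, hence positive on $L^{\rm rc}\subset\Sy^2$. Thus $L^{\rm rc}$ is covered by the disjoint open sets $\{X\prec C\}$ and $\{X\succ C\}$.
\end{proof}

\begin{Theorem}\label{nec}
Let $n\ge2$, and let $K\subset\Sy^n$ be a Hessian bundle. Then $E^TKE\subset\Sy^2$ is order-connected for every $E\in\R^{n\times2}$.
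\end{Theorem}
\begin{proof}
Let $K=\HB u(z)$ and suppose the contrary. Then $K=K_1\cup K_2$ with compact $K_i$ such that $E^TK_1E$ and $E^TK_2E$ form an order separation. Both (a) and (b) persist under small perturbations. Hence there are compact neighborhoods $N_i$ of $K_i$ such that $F^TN_1F$ and $F^TN_2F$ form an order separation for all $F$ near $E$. Take a ball $W$ around $z$ in which all Hessians of $u$ belong to $N_1\cup N_2$. Let $\chi$ equal $1$ where $\nabla^2u\in N_1$ and $0$ elsewhere.

Fix $F$ of rank two near $E$. By Fubini's theorem, Lemma~\ref{onephase} applies to $y\mapsto u(x+Fy)$ on almost every slice $W\cap(x+\rge F)$. So $\chi$ is essentially constant on almost every slice, and its distributional derivatives along $\rge F$ vanish in $W$. These planes span $\R^n$ as $F$ varies. Therefore $\chi$ is essentially constant; say, $\nabla^2u\in N_1$ almost everywhere in $W$. Lemma~\ref{interval} yields $K\subset[N_1]$. Thus $E^TK_2E\subset[E^TN_1E]\cap[E^TN_2E]=\emptyset$, a contradiction.
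\end{proof}

\section{Construction of Functions with Prescribed Bundles}\label{sec:real}

In this section we build one convex function on $\R^n$ that realizes a large class of sets. The class is defined by two elementary operations on matrices.

\begin{Definition}\label{split}
A set $S\subset\Sy^n\setminus\{X\}$ is a {\em splitting} of $X\in\Sy^n$ if
$$S=\Big\{X+\sum_{i=1}^m(\sigma_i-\theta)t_i\xi_i\xi_i^T\;\Big|\;\sigma\in J\Big\}$$
with nonzero $t_i\in\R$ and $\xi_i\in\R^n$, in one of the following cases:
\begin{itemize}
\item {\em simple splitting}: $m=1$, $J=\{0,1\}$, and $0<\theta\le\frac12$;
\item {\em fourfold splitting}: $m=4$, $\xi_1+\dots+\xi_4=0$, $J=\{0,1\}^4\setminus\{(1,1,1,1)\}$, and $0<\theta\le\frac1{12}$.
\end{itemize}
A {\em scheme} over an open set $U\subset\Sy^n$ is a finite set $\Gamma\subset\Sy^n$ that contains a splitting of each $X\in\Gamma\setminus U$. Let $\hU$ be the union of all schemes over $U$. A nonempty compact set $K$ is {\em linked} if, for every open $U\supset K$, it lies in one connected component of $\hU$.
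\end{Definition}

The simple splittings of $X$ are the pairs $\{A,B\}$ with $\rank(A-B)=1$ and $X$ in the open segment $(A,B)$. Fourfold splittings are needed only for Example~\ref{three}. Singletons in $U$ are schemes, and so are finite unions and small translates of schemes. Hence $\hU$ is open and contains $U$. Moreover,
\begin{equation}\label{idem}
\text{every scheme over $\hU$ is contained in $\hU$,}
\end{equation}
as we see by adjoining to it a scheme over $U$ for each of its points in $\hU$. In particular, $\hU$ contains every segment of rank-one direction with endpoints in $\hU$. Nonempty compact connected sets are linked, and the maps $X\mapsto aX+B$ with $a\ne0$ preserve linked sets.

The next lemma carries out one splitting by layers that refine toward the boundary, as in the branching constructions of \cite{km}. Assertion (iii) is what allows us to control all points.

\begin{Lemma}\label{wave}
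Let $\Omega\subset\R^n$ be nonempty, bounded, and open, let $S$ be a splitting of $X$, let $u\in\C^{1,1}(\R^n)$, and let $\ve>0$. There are $\psi\in\C^{1,1}(\R^n)$, an open set $G\subset\Omega$, and a locally constant map $\Lambda\colon G\to S$ such that:
\begin{itemize}
\item[\rm\bf(i)] $\psi=0$ outside $\Omega$, and $\|\nabla\psi\|\le\ve d_\Omega^2$ on $\R^n$.
\item[\rm\bf(ii)] $\psi$ is $\C^\infty$-smooth on $G$, where $\|X+\nabla^2\psi-\Lambda\|\le\ve$.
\item[\rm\bf(iii)] $u+\psi$ is not twice differentiable at any point of $\Omega\setminus G$.
\item[\rm\bf(iv)] If the splitting is simple, then $\Lambda$ takes both values.
\end{itemize}
\end{Lemma}
\begin{proof}
We may assume that $\ve<\dist(X,S)$. Below, $\eta\in(0,1)$ is small, and the constants in $O(\cdot)$ depend only on $n$ and on the splitting. We twice use the following elementary fact. If a function is locally $\C^{1,1}$ on an open set $W$, has a bounded Hessian, and is $O(d_W^2)$ with gradient $O(d_W)$, then its extension by zero is in $\C^{1,1}(\R^n)$.

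{\em Step 1: a profile.} Let $b$ be the $1$-periodic function equal to $-t(t-1)(2t-1)/12$ on $[0,1]$. It is of class $\C^{1,1}$ with $b''(t)=\frac12-t$ on $(0,1)$. For $s\in[0,1]$ put $w_0(s):=\theta(1-2s/3)$, $w_{\pm1}(s):=\theta s/3$, and
$$F(t,s):=\sum_{j=-1}^1\Big[b\Big(t-\frac j3+\frac{w_j(s)}2\Big)-b\Big(t-\frac j3-\frac{w_j(s)}2\Big)\Big].$$
If none of the six arguments of $b$ is an integer, then $F_{tt}+\theta$ is the number of indices $j$ with $\dist(t-j/3,\Z)<w_j(s)/2$. Since $\theta\le\frac12$, these three conditions exclude each other. Hence
\begin{equation}\label{pulse}
F_{tt}+\theta\in\{0,1\},\qquad F_{tt}+\theta=1\Longrightarrow\dist(t,\tfrac13\Z)<\theta/2.
\end{equation}
Also $F(t,1)=\frac19F(3t,0)$, because both sides are periodic with mean zero and have the same second derivative.

{\em Step 2: the layers.} Take $h\in\C^\infty(\R^n)$ positive on $\Omega$ and zero elsewhere, with $h,\|\nabla h\|,\|\nabla^2h\|\le\eta$. Then $h\le\eta d_\Omega^2$. Fix a smooth $\chi\colon\R\to[0,1]$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. On $\Omega$ put $\tau:=-\log_3h>0$ and $s_k:=\chi(\tau-k)$. With $a_1=a_2=a_3=0$ and $a_4=\frac12$, define for $i\le m$ and $k=0,1,\dots$
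\begin{equation}\label{psi}
\psi_i(x):=9^{-k}F\big(3^k(\la\xi_i,x\ra-a_i),s_k(x)\big)\quad\text{if }k-\tfrac13<\tau(x)<k+\tfrac43.
\end{equation}
Consecutive formulas agree on their overlap, where $s_k=1$ and $s_{k+1}=0$. In the $k$th region $h$ is comparable to $3^{-k}$, so $\nabla s_k=O(\eta3^k)$ and $\nabla^2s_k=O(\eta9^k)$. Thus $\psi_i=O(h^2)$ and $\nabla\psi_i=O(h)$.

Let $Z$ be the set of $x\in\Omega$ such that, for some $i$ and some $k$ with $k\le\tau(x)\le k+1$, one of the six arguments of $b$ in \eqref{psi} is an integer. It is closed in $\Omega$. These arguments have gradients $3^k(\xi_i+O(\eta))\ne0$, so $Z$ is locally contained in finitely many smooth hypersurfaces. On $G:=\Omega\setminus Z$, each $\psi_i$ is smooth, and the chain rule with \eqref{pulse} gives
$$\nabla^2\psi_i=(\sigma_i-\theta)\xi_i\xi_i^T+O(\eta),$$
where $\sigma_i\colon G\to\{0,1\}$ is locally constant. In the fourfold case, the numbers $3^k(\la\xi_i,x\ra-a_i)$ add up to $-3^k/2$, whose distance from $\frac13\Z$ is $\frac16\ge2\theta$. By \eqref{pulse}, the $\sigma_i(x)$ cannot all equal $1$. Therefore $\Lambda:=X+\sum(\sigma_i-\theta)t_i\xi_i\xi_i^T$ takes values in $S$. The function $\psi^0:=\sum t_i\psi_i$, extended by zero, is in $\C^{1,1}(\R^n)$ and satisfies (i) and (ii) with $O(\eta)$ in place of $\ve$.

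{\em Step 3: the points of $Z$.} The function $d:=\min\{h,d_G\}$ is $1$-Lipschitz and positive exactly on $G$. Take a maximal disjoint family of balls $\BB(y_j,r_j)$ with $y_j\in G$ and $r_j=d(y_j)/4$. It is locally finite in $G$, since $3r_j\le d\le5r_j$ on the $j$th ball. Fix a unit vector $e$ and $\beta\in\C_c^\infty(\BB(0,1))$ with $\|\nabla\beta(0)\|=1$, and put
$$\psi:=\psi^0+\eta\sum_j\kappa_jr_j^2\beta\Big(\frac{\cdot-y_j}{r_j}\Big),\qquad D_j(g):=\frac{\nabla g(y_j+r_je)+\nabla g(y_j-r_je)-2\nabla g(y_j)}{r_j},$$
with signs $\kappa_j=\pm1$. Since $D_j(u+\psi)=D_j(u+\psi^0)-2\eta\kappa_j\nabla\beta(0)$, we can choose the signs so that
\begin{equation}\label{spoil}
\|D_j(u+\psi)\|\ge2\eta\quad\text{for all }j.
\end{equation}
The added term is smooth on $G$ and is $O(\eta d^2)$, with gradient $O(\eta d)$ and Hessian $O(\eta)$. So $\psi\in\C^{1,1}(\R^n)$, and (i) and (ii) hold for small $\eta$.

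Let $x\in Z$, and let $\nu$ be a unit vector transversal to the finitely many hypersurfaces through $x$. For some $c>0$ and all small $t>0$, the point $y=x+t\nu$ satisfies $ct\le d(y)\le t$. By maximality, $\BB(y,d(y)/4)$ meets some $\BB(y_j,r_j)$. Then $|d(y)-4r_j|\le\|y-y_j\|\le d(y)/4+r_j$, which gives $r_j\ge3ct/20$ and $\BB(y_j,r_j)\subset\BB(x,3t)$. If $u+\psi$ were twice differentiable at $x$, we would get $D_j(u+\psi)=o(t)/r_j\to0$, contrary to \eqref{spoil}. This proves (iii).

Finally, $\nabla^2\psi$ vanishes outside $\Omega$ by (i), and so $\int_G\nabla^2\psi=\int_{\R^n}\nabla^2\psi=0$. By (ii) and $\ve<\dist(X,S)$, the map $\Lambda$ is not constant. This proves (iv).
\end{proof}

Iterating the lemma lets us insert one Hessian into another without ever leaving $U$, although the intermediate stages do leave it.

\begin{Proposition}\label{insert}
Let $U\subset\Sy^n$ be open, and let $A,B\in U$ lie in the same component of $\hU$. Then there is $\varphi\in\C^{1,1}(\R^n)$, supported in any prescribed ball, such that $A+\nabla^2\varphi=B$ on some ball and $A+\nabla^2\varphi(x)\in U$ at every point $x$ where $\varphi$ is twice differentiable.
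\end{Proposition}
\begin{proof}
By rescaling, it suffices to find $\varphi$ vanishing outside $\Omega:=\BB(0,1)$. Rank-one matrices span $\Sy^n$, so $A$ and $B$ are joined in $\hU$ by a polygonal path with rank-one edges. A fine subdivision gives $X_0=A,\dots,X_N=B$ such that $\{X_{k+1},2X_k-X_{k+1}\}\subset\hU$ is a simple splitting of $X_k$. Let $\Gamma$ be a scheme over $U$ containing all these matrices. Choose $\delta\in(0,1)$ so that distinct elements of $\Gamma$ are more than $2\delta$ apart and $U$ contains the closed $c_n\delta$-neighborhood of $\Gamma\cap U$. Here $c_n\ge1$ is the dimensional constant appearing at the end of the proof.

We construct $\varphi_k\in\C^{1,1}(\R^n)$, open sets $G_k\subset\Omega$, and locally constant maps $\Lambda_k\colon G_k\to\Gamma$ such that $\varphi_k$ is smooth on $G_k$, is nowhere twice differentiable on $\Omega\setminus G_k$, and satisfies
\begin{equation}\label{label}
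\|A+\nabla^2\varphi_k-\Lambda_k\|\le(1-2^{-k})\delta\quad\text{on }G_k.
\end{equation}
Start with $\varphi_0=0$, $G_0=\Omega$, and $\Lambda_0\equiv A$. At a stage $k<N$, the only {\em active} value is $X_k$, with the splitting above. At a stage $k\ge N$, the active values are the elements of $\Gamma\setminus U$, with their splittings in $\Gamma$. Let $\Omega_k$ be the set where $\Lambda_k$ is active. For each active $X$ attained by $\Lambda_k$, apply Lemma~\ref{wave} on $\Lambda_k^{-1}(X)$ with $u=\varphi_k$ and $\ve=8^{-k-1}\delta$. Add the resulting functions to $\varphi_k$ to obtain $\varphi_{k+1}$. Replace $\Omega_k$ and the values of $\Lambda_k$ there by the resulting sets and maps to obtain $G_{k+1}$ and $\Lambda_{k+1}$. By (i), each added function has zero Hessian at every point outside its own open set, so the required properties are preserved.

The sets $\Omega\setminus G_k$ are null by Rademacher's theorem, and $\nabla^2\varphi_k=0$ at every point outside $\Omega$. Thus the gradients $\nabla\varphi_k$ are uniformly Lipschitz, and $\varphi_k$ converges in $\C^1$ to some $\varphi\in\C^{1,1}(\R^n)$. Since the sets $\Omega_k$ decrease for $k\ge N$,
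\begin{equation}\label{tail}
\|\nabla\varphi-\nabla\varphi_k\|\le8^{-k}d_{\Omega_k}^2,\quad k\ge N.
\end{equation}

Let $\varphi$ be twice differentiable at $x$. Suppose that $x\in\Omega_k$ for all $k\ge N$, and put $\rho_k:=2^{-k}d_{\Omega_k}(x)$. On $\BB(x,\rho_k)$ the map $\Lambda_k$ is constant, and $\|\nabla\varphi-\nabla\varphi_k\|\le4\rho_k^2$. Taking difference quotients of $\nabla\varphi$ at scale $\rho_k$ and using \eqref{label}, we get
$$\limsup_{k\to\infty}\|A+\nabla^2\varphi(x)-\Lambda_k(x)\|\le\delta.$$
This contradicts the choice of $\delta$, because $\Lambda_{k+1}(x)\ne\Lambda_k(x)$ for all $k\ge N$. So $x\notin\Omega_k$ for some $k\ge N$. By \eqref{tail}, $\varphi_k$ is twice differentiable at $x$ with the same Hessian as $\varphi$. Hence either $x\notin\Omega$, or $x\in G_k$ and $\Lambda_k(x)\in U$. In both cases $A+\nabla^2\varphi(x)\in U$.

By (iv), $\Lambda_N(y)=B$ for some $y$. As $B\in U$, we have $\varphi=\varphi_N$ near $y$. Let $p$ be the quadratic polynomial with Hessian $B-A$ that has the same value and gradient at $y$ as $\varphi$. Add $\zeta((\cdot-y)/\rho)(p-\varphi)$ to $\varphi$, where $\rho$ is small and $\zeta\in\C_c^\infty(\BB(0,1))$ is a fixed function equal to $1$ near $0$. By \eqref{label} and Taylor's formula, the new function satisfies $\|A+\nabla^2\varphi-B\|\le c_n\delta$ on $\BB(y,\rho)$, and $A+\nabla^2\varphi=B$ near $y$.
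\end{proof}

We can now prove the realization theorem. Put $\D:=\{H\in\Sy^n\mid0\preceq H\preceq I\}=H_1(\Q_0)$.

\begin{Theorem}\label{universal}
There is a proper l.s.c.\ convex function $f_n$ on $\R^n$ such that every set $\K\subset\Q_0$ with $H_1(\K)$ linked equals $\qua f_n(x|v)$ for some $(x,v)\in\gph\partial f_n$. Every linked subset of $\Sy^n$ is a Hessian bundle.
\end{Theorem}
\begin{proof}
It suffices to find a convex function $u$ with $1$-Lipschitz gradient such that every linked $K\subset\D$ equals $\HB u(z)$ for some $z$. Indeed, $u^*-\frac12\|\cdot\|^2$ is then convex \cite[Proposition~12.60]{rw}, and its conjugate $f_n$ satisfies $e_1f_n=u$. Every $z$ equals $x+v$ with $v\in\partial f_n(x)$, so Proposition~\ref{transfer} applies. The last assertion follows by scaling $u$ and adding a quadratic form.

Let $\dist_H$ be the Hausdorff distance. A linked set $K\subset\D$ is approximated by the linked sets $(1-2\ve)K+\ve I\subset\operatorname{int}\D$. By total boundedness, there is for each $k\ge1$ a finite family $\mathcal N_k$ of linked subsets of $\operatorname{int}\D$ such that every linked $K\subset\D$ is within $2^{-k}$ of a member of $\mathcal N_k$. A {\em word} is a sequence $\alpha=(K_1,\dots,K_k)$ with $K_j\in\mathcal N_j$ and $\dist_H(K_j,K_{j+1})\le2^{1-j}$. For such a word, fix $A_\alpha\in K_k$ and put
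$$U_\alpha:=\{X\in\operatorname{int}\D\mid\dist(X,K_k)<2^{2-k}\}.$$
For the empty word put $A_\emptyset:=I/2$ and $U_\emptyset:=\operatorname{int}\D$. The {\em targets} of $\alpha$ are the matrices $A_\gamma$, one for each one-letter extension $\gamma$ of $\alpha$, together with the points of a finite $2^{-k}$-net in $K_k$ if $k\ge1$. Each target belongs to $U_\alpha$ and lies in the same component of $\widehat{U_\alpha}$ as $A_\alpha$. This is clear for $k=0$. For $k\ge1$, the set $K_k$ is linked, and the segment from a target to a nearest point of $K_k$ lies in $U_\alpha$.

Start with $u_0:=\frac14\|\cdot\|^2$ and the closed unit ball $\BB_\emptyset$. Suppose we have $u_k$ and disjoint closed balls $\BB_\alpha$ of radii at most $2^{-k}$, indexed by the words of length $k$, with $\nabla^2u_k=A_\alpha$ near $\BB_\alpha$. For each target of each $\alpha$, add the function given by Proposition~\ref{insert} for $U_\alpha$, choosing disjoint supports in $\operatorname{int}\BB_\alpha$. This defines $u_{k+1}$, whose Hessian equals each target on a ball of its own. Choose $\BB_\gamma$ inside the ball of $A_\gamma$. The balls of the net points are never changed again. All Hessians of $u_k$ lie in $\D$, and so $\|\nabla u_{k+1}-\nabla u_k\|\le2^{-k}$. Therefore $u_k$ converges to a convex function $u$ with $1$-Lipschitz gradient.

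We claim that, for every word $\alpha=(K_1,\dots,K_k)$,
\begin{equation}\label{near}
\dist(\nabla^2u(y),K_k)\le2^{3-k}\quad\text{whenever }y\in\BB_\alpha\text{ and the Hessian exists}.
\end{equation}
Note that the last letter of any extension of $\alpha$ is within $2^{2-k}$ of $K_k$. If there is a longest word $\gamma$ with $y\in\BB_\gamma$, of length $l$, then $u=u_{l+1}$ near $y$. So $\nabla^2u(y)\in U_\gamma$, and \eqref{near} follows. Otherwise $y$ lies in a nested sequence of balls $\BB_{\gamma_l}$ with radii tending to zero. On the boundary of $\BB_{\gamma_l}$, the gradient $\nabla u=\nabla u_l$ is affine with linear part $A_{\gamma_l}$. Comparing its values at antipodal points with its first-order expansion at $y$ gives $A_{\gamma_l}\to\nabla^2u(y)$. This again implies \eqref{near}.

Given a linked $K\subset\D$, choose $K_k\in\mathcal N_k$ with $\dist_H(K_k,K)\le2^{-k}$. The initial segments of this sequence are words, and their balls shrink to a point $z$ interior to all of them. Then \eqref{near} gives $\HB u(z)\subset K$, and the balls of the net points give the opposite inclusion.
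\end{proof}

The necessary and the sufficient condition already meet in the following cases.

\begin{Corollary}\label{small}
{\rm\bf(i)} Every nonempty compact connected subset of $\Q$ is a quadratic bundle of a prox-regular function. For $n=1$, connectedness is not needed.

{\rm\bf(ii)} A two-element set $\{A,B\}\subset\Sy^n$ is a Hessian bundle if and only if $\rank(A-B)=1$.

{\rm\bf(iii)} A three-element set is a Hessian bundle if and only if it can be written as $\{A,B,C\}$ with $\rank(A-B)=1$ and $\rank(C-X)\le1$ for some $X$ in the segment $[A,B]$.
\end{Corollary}
\begin{proof}
Assertion (i) follows from Theorem~\ref{universal} and \eqref{shift}; for $n=1$ every direction has rank one. The sets described in (ii) and (iii) are linked, since $\hU$ contains $[A,B]$ and $[X,C]$.

For the converse, let $n\ge2$ and let $K$ be a Hessian bundle with two or three elements. Fix $E\in\R^{n\times2}$, and suppose that $E^T(A-B)E$ is nonsingular for all distinct $A,B\in K$. Then some element of $E^TKE$ is incomparable with all the others, strictly above them, or strictly below them. Each case contradicts Theorem~\ref{nec}. So the product of the polynomials $E\mapsto\det E^T(A-B)E$ vanishes identically, and hence so does one factor. For this pair $\rank(A-B)=1$, which proves (ii).

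In (iii), after relabeling, translation, and congruence, we may assume that
$$A=0,\qquad B=e_1e_1^T,\qquad C=\begin{pmatrix}c&b^T\\ b&M\end{pmatrix}.$$
For every $E$, the function $t\mapsto\det E^T(C-tB)E$ has a zero in $[0,1]$. Otherwise $E^T(C-A)E$ and $E^T(C-B)E$ would be nonsingular with equal signatures, again contradicting Theorem~\ref{nec}. Taking the columns of $E$ in $e_1^\perp$ gives $\rank M\le1$. Taking $E=(e_1,z)$ with $z\in\ker M\subset e_1^\perp$ gives $b\in\rge M$. If $M=0$, then $X=A$ works. Otherwise $\rank(C-t_0B)=1$ for some $t_0$. For $E=(e_1,z)$ with $\la z,Mz\ra\ne0$, the determinant is $(t_0-t)\la z,Mz\ra$, so $t_0\in[0,1]$.
\end{proof}

These criteria carry over to quadratic bundles by Proposition~\ref{transfer}, Theorem~\ref{universal}, and \eqref{shift}. Indeed, \eqref{inv} gives $\rank(H_\lambda(p)-H_\lambda(q))=n-\dim(\gph\partial p\cap\gph\partial q)$, and a segment of rank-one direction is the order interval between its endpoints. For instance, two distinct forms $p,q$ make up a quadratic bundle of a prox-regular function exactly when $\dim(\gph\partial p\cap\gph\partial q)=n-1$.

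\section{Characterization of Quadratic Bundles in the Plane}\label{sec:plane}

It remains to show that order-connected subsets of $\Sy^2$ are linked. We begin with two order patterns that force Tartar's configuration. Sz\'ekelyhidi \cite{sz05} detects such configurations by the signs of determinants, and our use of Helly's theorem below is also modeled on his work. For symmetric matrices there is a short fixed-point proof.

\begin{Lemma}\label{four}
Let $U\subset\Sy^2$ be open, and let $A,A',B,B'\in\hU$ satisfy $A\prec B$, $A\prec B'$, and $A'\prec B$. These four matrices lie in one component of $\hU$ in each of the following cases:
\begin{itemize}
\item[\rm\bf(i)] $A'\prec B'$, and no $X$ satisfies $A,A'\preceq X\preceq B,B'$.
\item[\rm\bf(ii)] $A'\not\preceq B'$, $B'\not\preceq B$, and $A\not\preceq A'$.
\end{itemize}
\end{Lemma}
\begin{proof}
Consider a segment with one endpoint in the interior of a closed convex set and the other outside the set. It meets the boundary in exactly one point, which lies in the open segment and depends continuously on the endpoints.

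The set $\mathcal P:=\{X\mid A,A'\preceq X\preceq B\}$ is compact and convex and contains $B$. Given $P_0\in\mathcal P$, define $P_j$ for $j=1,\dots,4$ as the point where the segment $[P_{j-1},T_j]$ meets the boundary of the cone $\mathcal M_j$ from the table:
$$
\begin{array}{c|ccl|ccl}
&\multicolumn{3}{c|}{\text{case (i)}}&\multicolumn{3}{c}{\text{case (ii)}}\\
j&T_j&\mathcal M_j&\text{outcome}&T_j&\mathcal M_j&\text{outcome}\\ \hline
1&A&\{X\preceq B'\}&A\preceq P_1\preceq B,B'&A&\{X\preceq B'\}&A\preceq P_1\preceq B',\ P_1\prec B\\
2&B'&\{X\succeq A'\}&A,A'\preceq P_2\preceq B'&B'&\{X\preceq B\}&A\preceq P_2\preceq B,B'\\
3&A'&\{X\preceq B\}&A'\preceq P_3\preceq B,B'&B&\{X\succeq A'\}&A'\preceq P_3\preceq B,\ A\prec P_3\\
4&B&\{X\succeq A\}&A,A'\preceq P_4\preceq B&A'&\{X\succeq A\}&A,A'\preceq P_4\preceq B
\end{array}
$$
In case (i), $T_j$ is interior to $\mathcal M_j$, and $P_{j-1}\notin\mathcal M_j$ because otherwise $A,A'\preceq P_{j-1}\preceq B,B'$. The same holds in steps 1 and 3 of case (ii), since $A'\not\preceq B'$. In steps 2 and 4 of case (ii), $P_{j-1}$ is interior to $\mathcal M_j$ and $T_j\notin\mathcal M_j$. Each outcome follows from the preceding one and $P_j\in\mathcal M_j\cap(P_{j-1},T_j)$.

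Thus $P_0\mapsto P_4$ is a continuous map of $\mathcal P$ into itself, and Brouwer's theorem gives a fixed point $P_4=P_0$. With indices taken modulo $4$, the vertex of $\mathcal M_{j-1}$ is $T_j$. Hence $P_{j-1}-T_j$ is a nonzero singular $2\times2$ matrix, and $\{P_{j-1},T_j\}$ is a simple splitting of $P_j$. By \eqref{idem}, all $P_j$ belong to $\hU$. So do the four segments $[P_{j-1},T_j]$, whose union is connected.
\end{proof}

\begin{Proposition}\label{linked}
Every nonempty compact order-connected set $K\subset\Sy^2$ is linked.
\end{Proposition}
\begin{proof}
Let $U\supset K$ be open, and let $O_1,\dots,O_m$ be the finitely many components of $\hU$ that meet $K$. Suppose that $m\ge2$. For $X\in O_i$ and $Y\in O_j$ with $i\ne j$, the matrix $Y-X$ is nonsingular, since otherwise $[X,Y]\subset\hU$. By connectedness, its signature is constant on $O_i\times O_j$. Write $i\prec j$ if it is positive definite. This is a strict partial order on $\{1,\dots,m\}$ with two properties:
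\begin{itemize}
\item Its comparability graph is connected, since $K$ has no order separation of type (a).
\item It has no {\em zigzag} $a'\prec b\succ a\prec b'$ of four elements whose other three pairs are incomparable, by Lemma~\ref{four}(ii).
\end{itemize}

We recall the standard decomposition of such orders. No element is both minimal and maximal, and the comparability graph restricted to the minimal and maximal elements is connected. A shortest path of length at least three from a minimal to a maximal element in this graph would begin with a zigzag. Hence every minimal element is below every maximal one. Let $\mathcal I$ be the set of elements strictly below all maximal ones; it is nonempty and proper. Then
\begin{equation}\label{series}
i\prec j\quad\text{for all }i\in\mathcal I\text{ and }j\notin\mathcal I.
\end{equation}
This is clear for maximal $j$. Otherwise, there are maximal $b,b'$ with $j\prec b$ and $j\not\prec b'$. Since $i\prec b'$, we have $j\not\prec i$. If $i\not\prec j$ as well, then $j\prec b\succ i\prec b'$ is a zigzag.

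Let $K_1:=K\cap\bigcup_{i\in\mathcal I}O_i$ and $K_2:=K\setminus K_1$; both are nonempty and compact. Choose $t>0$ with $K+[-t,t]I\subset U$. For $X\in K$, the matrices $X\pm tI$ lie in the same component of $\hU$ as $X$. So \eqref{series} gives $A+tI\prec B-tI$ for all $A\in K_1$ and $B\in K_2$. Consider the closed convex sets
$$\{X\succeq A+tI\},\quad A\in K_1,\qquad\text{and}\qquad\{X\preceq B-tI\},\quad B\in K_2.$$
Any four of them intersect. If at most one is of the first kind, a suitable $A+tI$ is a common point, and likewise for the second kind. If there are two of each kind, an empty intersection would contradict Lemma~\ref{four}(i). Since $\dim\Sy^2=3$ and two sets of different kinds have compact intersection, Helly's theorem gives a point $C$ common to all the sets. Thus $K_1,K_2$ form an order separation of type (b), a contradiction.
\end{proof}

Here is the main result of the paper.

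\begin{Theorem}\label{main}
For a set $\K$ of generalized quadratic forms on $\R^2$, the following are equivalent:
\begin{itemize}
\item[\rm\bf(i)] $\K=\qua f(\bar x|\bar v)$ for some l.s.c.\ function $f$ that is prox-regular at $\bar x$ for $\bar v$.
\item[\rm\bf(ii)] $\K$ is nonempty, compact, and order-connected.
\item[\rm\bf(iii)] For some $r\ge0$, $\K$ is a quadratic bundle of $f_2-\frac r2\|\cdot\|^2$, where $f_2$ is the convex function from Theorem~{\rm\ref{universal}}.
\end{itemize}
In {\rm(iii)}, any $r$ with $\K\subset\Q_r$ can be used. In particular, every quadratic bundle of every proper l.s.c.\ convex function on $\R^2$ is a quadratic bundle of $f_2$.
\end{Theorem}
\begin{proof}
If (i) holds, then $H_\lambda(\K)$ is a Hessian bundle by Proposition~\ref{transfer}. It is order-connected by Theorem~\ref{nec} with $E=I$, and Lemma~\ref{forms} gives (ii). If (ii) holds and $\K\subset\Q_r$, then $H_1(\K+\frac r2\|\cdot\|^2)$ is nonempty, compact, and order-connected. It is linked by Proposition~\ref{linked}, so Theorem~\ref{universal} and \eqref{shift} give (iii). Finally, $f_2-\frac r2\|\cdot\|^2$ is prox-regular everywhere, so (iii) implies (i).
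\end{proof}

The first example shows that both obstructions occur and that the criterion cannot be checked on pairs.

\begin{Example}
On $\R^2$, neither $\{0,\delta_{\{0\}}\}$ nor $\{\delta_{\R\times\{0\}},\delta_{\{0\}\times\R}\}$ is a quadratic bundle of a prox-regular function. The set
$$\big\{3w_1^2+w_2^2,\quad4w_1^2+3w_2^2,\quad w_1^2+2w_2^2,\quad2w_1^2+4w_2^2\big\}$$
is a quadratic bundle of a convex function, while none of its subsets with two or three elements is.
\end{Example}
\begin{proof}
The first pair satisfies $0\prec\|\cdot\|^2\prec\delta_{\{0\}}$, and the second is incomparable. The four forms make a zigzag, so their comparability and incomparability graphs are both connected. This excludes separations of types (a) and (b), respectively. All six differences are nonsingular, so Corollary~\ref{small} excludes the subsets.
\end{proof}

The last example shows that Theorem~\ref{KS}, on which our necessary condition rests, has no analogue for Hessians on $\R^3$. Fourfold splittings adapt \v Sver\'ak's waves \cite{sv1} and Milton's device of an omitted vertex \cite{milton}. A four-wave variant for Hessians is used in \cite{abgp} to distinguish rank-one convexity from quasiconvexity. In general, periodic waves cannot be localized while keeping the derivatives uniformly near a given set \cite{ckk}; for our waves, Proposition~\ref{insert} does this.

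\begin{Example}\label{three}
There is a Hessian bundle $K\subset\Sy^3$ with $29$ elements, one of which is an isolated point of $K^{\rm rc}$. There is also a $\C^{1,1}$ function on $\R^3$ whose essential Hessian range has a disconnected rank-one convex hull.
\end{Example}
\begin{proof}
Let $\xi_i:=e_i$ for $i\le3$ and $\xi_4:=-(e_1+e_2+e_3)$. Identify $a\in\R^4$ with $\sum a_i\xi_i\xi_i^T$, and call the resulting subspace $V$. Up to sign, the $2\times2$ minors include $a_ia_4$ for $i\le3$, so the rank-one directions in $V$ are exactly the coordinate axes. With $\one:=(1,1,1,1)$, put
$$K^+:=\{-1,23\}^4\setminus\{-\one,23\cdot\one\},\qquad K:=K^+\cup(-K^+)\cup\{0\}.$$
For $-1<c\le1$, the set $K^+\cup\{-\one\}$ is a fourfold splitting of $c\one$, with $t_i=24$ and $\theta=(c+1)/24$. By symmetry, $(-K^+)\cup\{\one\}$ is a splitting of $-\one$. Thus $K\cup\{\pm\one\}$ is a scheme over every open $U\supset K$, and $\hU$ contains the segment $[-\one,\one]$. It also contains edges of the two cubes that join $-\one$ to all of $K^+$ and $\one$ to all of $-K^+$. So $K$ is linked, and it is a Hessian bundle by Theorem~\ref{universal}.

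Let $\phi(a):=\sum_i(a_i)_+\prod_{j\ne i}(a_j+1)_+$, where $t_+:=\max\{t,0\}$. The function $\phi(a)+\phi(-a)$ is convex in each variable. It vanishes on $K$, because every nonzero point of $K=-K$ has a coordinate at most $-1$, and it is positive on $(-1,1)^4\setminus\{0\}$. By Lemma~\ref{subspace}, $0$ is isolated in $K^{\rm rc}$.

Take a small sphere around $0$ that misses $K^{\rm rc}$. Rank-one convex functions are continuous, so the compact hulls of the closed $\ve$-neighborhoods of $K$ decrease to $K^{\rm rc}$ and miss this sphere for small $\ve$. Apply Proposition~\ref{insert} to the open $\ve$-neighborhood of $K$, with $A=0$ and $B\in K^+$. The hull of the essential range of $\nabla^2\varphi$ contains $0$ and $B$ and misses the sphere.
\end{proof}

\section{Conclusions and Future Research}\label{sec:concl}

Quadratic bundles of l.s.c.\ functions are arbitrary closed sets of generalized quadratic forms. Those of prox-regular functions are the nonempty compact sets on the line and the nonempty compact order-connected sets in the plane. In both dimensions, a single convex function realizes all of them up to a quadratic shift.

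For $n\ge3$, we have not closed the gap between Theorems~\ref{nec} and~\ref{universal} beyond the cases in Corollary~\ref{small}. Example~\ref{three} shows that connectedness of the rank-one convex hull cannot be the answer. Theorem~\ref{nec} excludes order separations of type (b) in all dimensions $n\ge2$, but we do not know whether type (a) can occur for $n\ge3$. It would also be useful for optimization to determine which bundles are realized by semialgebraic functions, since our construction uses infinitely many scales.

\begin{thebibliography}{99}\small
\bibitem{abgp} A. Agazzi, G. Bruno, A. Guerra and F. Pasqualotto, Morrey's problem in $\R^{2\times4}$ and $\R^{3\times3}_{\rm sym}$, arXiv:2608.12298.
\bibitem{bj} J. M. Ball and R. D. James, Incompatible sets of gradients and metastability, Arch. Ration. Mech. Anal. 218 (2015), 1363--1416.
\bibitem{bf} D. Bartl and M. Fabian, Every compact convex subset of matrices is the Clarke Jacobian of some Lipschitzian mapping, Proc. Amer. Math. Soc. 149 (2021).
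\bibitem{bfk} D. Bartl, M. Fabian and J. Kol\'a\v r, Clarke Jacobians, Bouligand Jacobians, and compact connected sets of matrices, J. Math. Anal. Appl. 516 (2022).
\bibitem{ckk} J. Campos Cordero, P. Kalayanamit and J. Kristensen, Growth conditions and quasiconvexity, arXiv:2612.48246.
\bibitem{cil} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992), 1--67.
\bibitem{ddt} A. Daniilidis, R. Deville and S. Tapia-Garc\'ia, All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function, arXiv:2405.09206.
\bibitem{go22} H. Gfrerer and J. V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, arXiv:2106.00519.
\bibitem{go26} H. Gfrerer and J. V. Outrata, Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles, arXiv:2602.05684.
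\bibitem{kmpv} P. D. Khanh, B. S. Mordukhovich, V. T. Phat and L. D. Viet, Generalized twice differentiability and quadratic bundles in second-order variational analysis, arXiv:2501.02067.
\bibitem{kmpv2} P. D. Khanh, B. S. Mordukhovich, V. T. Phat and L. D. Viet, Characterizations of variational convexity and tilt stability via quadratic bundles, arXiv:2501.04629.
\bibitem{kirchheim} B. Kirchheim, Rigidity and Geometry of Microstructures, Lecture Notes 16, Max Planck Institute for Mathematics in the Sciences, Leipzig, 2003.
\bibitem{ks} B. Kirchheim and L. Sz\'ekelyhidi Jr., On the gradient set of Lipschitz maps, J. Reine Angew. Math. 625 (2008), 215--221.
\bibitem{km} R. V. Kohn and S. M\"uller, Surface energy and microstructure in coherent phase transitions, Comm. Pure Appl. Math. 47 (1994), 405--435.
\bibitem{milton} G. W. Milton, The Theory of Composites, Cambridge University Press, 2002.
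\bibitem{ms} S. M\"uller and V. \v Sver\'ak, Convex integration for Lipschitz mappings and counterexamples to regularity, Ann. of Math. 157 (2003), 715--742.
\bibitem{roc} R. T. Rockafellar, Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality, Math. Program. 198 (2023), 159--194.
\bibitem{rw} R. T. Rockafellar and R. J-B Wets, Variational Analysis, Springer, Berlin, 1998.
\bibitem{sv1} V. \v Sver\'ak, Rank-one convexity does not imply quasiconvexity, Proc. Roy. Soc. Edinburgh Sect. A 120 (1992), 185--189.
\bibitem{sv2} V. \v Sver\'ak, New examples of quasiconvex functions, Arch. Ration. Mech. Anal. 119 (1992), 293--300.
\bibitem{sz05} L. Sz\'ekelyhidi Jr., Rank-one convex hulls in $\R^{2\times2}$, Calc. Var. Partial Differential Equations 22 (2005), 253--281.
\bibitem{sz06} L. Sz\'ekelyhidi Jr., On quasiconvex hulls in symmetric $2\times2$ matrices, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 23 (2006), 865--876.
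\bibitem{tartar} L. Tartar, Some remarks on separately convex functions, in: Microstructure and Phase Transition, IMA Vol. Math. Appl. 54, Springer, 1993, 191--204.
\end{thebibliography}

\end{document}
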